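# The value of information in agenda-manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee with fixed voting behaviour ranks $n$ alternatives by binding pairwise votes, which its chair orders. Curello and Sinander (2023) showed that a chair who knows nothing about the votes can always reach a ranking on which an informed chair could not unambiguously improve. We study how far this guarantee can be strengthened. For some complete preference that extends their partial order, an uninformed chair can always match an informed one iff $n\le4$. For large $n$, there is a prior over three-voter committees under which every uninformed strategy is stochastically dominated, in their order, by an informed one. With high probability, the informed chair then gets nearly her ideal ranking and the uninformed chair nearly its reverse. Finally, if the chair's payoff is the share of pairs ranked her way and she receives $\alpha n\log_2n$ bits of advice, where $0\le\alpha\le1$, then her minimax regret converges to exactly $1-\alpha^2$.

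## 1 Introduction

The chair of a committee often sounds out its members before a meeting. The reason seems plain. Majorities can cycle, so the order of the votes matters, and the best order depends on how the votes will go.

Curello and Sinander (2023, henceforth CS) found a setting in which this effort appears to be unnecessary. Their committee builds a ranking one pair at a time, subject to transitivity, and its members do not adapt their votes to the agenda. One ranking is *more aligned* with the chair's preference than another if it ranks her way every pair that the other does. CS exhibit a *regret-free* strategy: whatever the committee's views, not even a fully informed chair could have reached a strictly more aligned ranking.

Most rankings are incomparable by this criterion, and CS point out that it gives no credit for the number of pairs that the chair gets right. Their theorem therefore leaves open how much information is worth. We show that it can be worth almost everything that is at stake.

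We first ask whether the criterion can be completed. Is there *any* complete preference, strictly increasing in alignment, for which some strategy is optimal against every committee? With at most four alternatives there is, and with five or more there is not (Theorem 1).

Our second result shows that the loss from ignorance can be both unambiguous and nearly total (Theorem 2). For large $n$, we construct a prior over committees of three transitive voters with the following property. Whatever strategy an uninformed chair uses, an informed chair can obtain a lottery over rankings that stochastically dominates hers in the alignment order itself. Moreover, with probability at least $1-1/n$, the informed chair puts every alternative within $O(\log^2n)$ places of where she wants it. The uninformed chair puts every alternative within $O(\log^2n)$ places of its position in her *worst* ranking.

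Thirdly, we find the worst-case value of partial information (Theorem 3). Suppose that the chair maximises the share of pairs ranked her way. Without information, her minimax regret is $1-\Theta(1/n)$, even if she randomises. About $n\log_2n$ bits suffice to tell her the best ranking that she can reach. If she receives a fraction $\alpha$ of that many bits, her minimax regret tends to $1-\alpha^2$.

There is nevertheless some room to improve on CS. Their strategies remain regret-free if the chair may trade off pairs that have the same better alternative (Proposition 1). But if she compares rankings as party lists, with all candidates sure to be eligible, then no strategy is regret-free once $n\ge5$ (Proposition 2).

### 1.1 Related literature

The closest work is CS, whose model and characterisation of regret-freeness we use. Our results are consistent with their theorems, which compare rankings one committee at a time and in the alignment order only. We know of no earlier bounds on the value of information in their model.

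When a single alternative is to be chosen, the power of an informed agenda-setter was described by Miller (1977) and Banks (1985). Ordeshook and Palfrey (1988) introduced incomplete information. Hazon, Dunne, Kraus and Wooldridge (2008) and Vu, Altman and Shoham (2008) study the computation of agendas from probabilistic beliefs. Fischer, Procaccia and Samorodnitsky (2011) bound how well a voting tree chosen in ignorance of the majority relation can approximate the highest Copeland score.

Several ideas are borrowed. Bogomolnaia and Moulin (2001) showed, for assignment problems, that a lottery over undominated outcomes can be stochastically dominated. Our exchange of rankings between states resembles the dominated sets of Abdulkadiroğlu and Sönmez (2003). Counting bits of advice is standard for online algorithms (Böckenhauer et al., 2009), and bounding random strategies by means of a prior follows Yao (1977). The tournament in §3, a path with all other arcs pointing backwards, is a classical example (see Moon, 1968). Our contribution is to show how its path can be hidden from the chair, and what follows from that.

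### 1.2 Roadmap

We set out the model in §2, and in §3 we introduce the committees behind the three theorems. Complete preferences are treated in §4, the value of information in §5, and intermediate criteria in §6. Longer proofs are in the appendices.

## 2 Environment

The alternatives are $1,\dots,n$, where $n\ge2$, and the chair's preference is $1\succ\cdots\succ n$. A *ranking* $R$ is a strict linear order, which we write as a list from top to bottom.

### 2.1 Interaction

The committee is described by its *majority will* $W$, a tournament: $x\,W\,y$ means that $x$ beats $y$ whenever they are put to a vote. In each period the chair offers a pair that is not yet ranked. The winner is ranked above the loser, and the transitive closure is taken. Play ends when all pairs are ranked.

A *strategy* $\sigma$ selects the next pair as a function of the earlier pairs and their winners. Its *outcome* under $W$ is the final ranking $R^\sigma(W)$. A *random strategy* is a lottery over strategies, drawn independently of $W$.

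A ranking is *$W$-reachable* iff it is the outcome of some strategy under $W$. Neighbours in an outcome cannot have been ranked by transitivity, so they must have been voted on. It follows that a ranking is $W$-reachable iff each alternative beats the one immediately below it (CS, Observation 1).

### 2.2 The chair's preferences

A pair $x\succ y$ is *right* in $R$ if $x\,R\,y$, and *wrong* otherwise. We write $R\trianglerighteq R'$, and call $R$ *more aligned* than $R'$, iff every pair that is right in $R'$ is right in $R$.

A strategy $\sigma$ is *regret-free* iff there is no $W$ for which some $W$-reachable $R\ne R^\sigma(W)$ satisfies $R\trianglerighteq R^\sigma(W)$. It is *efficient* iff, for every $W$, each pair with $x\succ y$ and $x\,W\,y$ is right in $R^\sigma(W)$.

**Fact** (CS, Theorems 1 and 2). Regret-free strategies exist, and a strategy is regret-free iff it is efficient.

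We shall refer to the two applications of CS. In *hiring*, a job goes to the highest-ranked candidate who turns out to be available. In *party lists*, the top $K$ candidates win seats, where $K$ is uncertain.

### 2.3 Information

A *prior* is a distribution over majority wills. An uninformed chair knows the prior and chooses a strategy. An informed chair observes $W$, and so chooses a *policy* $\varphi$ that assigns to each $W$ a $W$-reachable ranking $\varphi(W)$.

One random ranking *stochastically dominates* another iff their distributions can be coupled so that the first is always more aligned than the second. The first then has weakly higher expected utility for every utility function that is increasing in alignment.

## 3 Hidden paths

Let $\pi=\pi_1\cdots\pi_n$ be a ranking, and call the pairs $\{\pi_i,\pi_{i+1}\}$ its *links*. Define the majority will $W_\pi$ by

$$\pi_i\;W_\pi\;\pi_{i+1}\quad\text{for } i<n,\qquad\qquad \pi_j\;W_\pi\;\pi_i\quad\text{for } j\ge i+2 .$$

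The committee agrees with $\pi$ on its links and on nothing else. This is just enough to make $\pi$ reachable.

Three transitive voters suffice to produce $W_\pi$. The first has preference $\pi$. The second cuts $\pi$ into the pieces $\pi_1\pi_2\mid\pi_3\pi_4\mid\cdots$ and reverses the order of the pieces. The third does the same with $\pi_1\mid\pi_2\pi_3\mid\cdots$. On a link, exactly one of the last two voters sides with the first. On any other pair, neither does.

For $n\ge4$, an informed chair can recover $\pi$ from $W_\pi$. Only $\pi_1$ and $\pi_2$ beat exactly one alternative, and $\pi_1$ beats $\pi_2$. Thereafter, $\pi_{i+1}$ is the only alternative not yet listed that $\pi_i$ beats.

Given a $W_\pi$-reachable ranking $R$, cut $\pi$ at every link on which $R$ disagrees with it, and call the pieces *runs*.

**Lemma 1.** $R$ lists the runs in reverse order, and orders each run as $\pi$ does. If $R$ is the outcome of a strategy under $W_\pi$, then the pairs within a run that were voted on are exactly the links in that run.

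*Proof.* Within a run, $R$ agrees with $\pi$ by transitivity. Now suppose that $i<j$ and $\pi_i\,R\,\pi_j$. The stretch of $R$ from $\pi_i$ to $\pi_j$ is a directed path in $W_\pi$. For each $c$ with $i\le c<j$, this path must leave $\{\pi_1,\dots,\pi_c\}$, and the only arc that does so goes from $\pi_c$ to $\pi_{c+1}$. Hence there is no cut between $\pi_i$ and $\pi_j$. This proves the first claim.

The links in a run are neighbours in $R$, so they were voted on. A vote on any other pair in the run would have contradicted $R$. ∎

To obtain a long run, the chair must thus offer all of its links and none of its other pairs. Comparisons with outside alternatives may tell her which alternatives belong to a stretch of $\pi$. The next lemma shows that she must still guess their order.

Let $C_1,\dots,C_g$ be a partition of the alternatives into *groups*. A *listing* is a ranking that puts $C_1$ first, then $C_2$, and so on, with any order inside each group. Given a strategy and a listing $\pi$, call a group *carried* iff a single run of the outcome under $W_\pi$ contains the group together with the alternatives immediately before and after it in $\pi$ (where these exist).

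**Lemma 2.** Let $\pi$ be a uniformly random listing. For any strategy and any $J\subseteq\{1,\dots,g\}$,

$$\Pr\bigl(C_j\text{ is carried for every }j\in J\bigr)\le\prod_{j\in J}\frac{2^{|C_j|-1}}{|C_j|!}.$$

In particular, $t$ given groups of size three are all carried with probability at most $(2/3)^t$.

*Proof.* Condition on the order within each group outside $J$. This leaves $\prod_{j\in J}|C_j|!$ equally likely listings. Let $E$ be the set of those for which every group in $J$ is carried. Call a pair *internal* iff it lies within one of the groups in $J$.

We claim that a non-internal pair has the same winner under all members of $E$ for which it is offered. Let the pair be $x\in C_i$ and $y\in C_j$, with $i\le j$. If $i,j\notin J$, then the positions of $x$ and $y$ are fixed, and so is the winner. Otherwise $i<j$, and there are three cases.

- If $j\ge i+2$, then $y$ wins.
- Suppose that $j=i+1$, and that either $i\notin J$ and $x$ is not last in $C_i$, or $j\notin J$ and $y$ is not first in $C_j$. Then the pair is not a link, so $y$ wins.
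- In the remaining case, $x$ and $y$ lie in the same run, by the definition of 'carried'. The outcome ranks $x$ above $y$, so $x$ wins if the pair is offered.

Which case applies does not depend on the member of $E$. This proves the claim.

By Lemma 1, exactly $M=\sum_{j\in J}(|C_j|-1)$ internal pairs are offered under each member of $E$. Encode that member by the $M$ bits that record, in chronological order, whether the $\succ$-better alternative won each of these votes. By the claim and induction on periods, two members of $E$ with the same code generate the same history, and hence the same outcome. The outcome reveals the order within each carried group, so the two members coincide. Thus $|E|\le2^M$. ∎

## 4 Complete preferences

Call a utility function $u$ on rankings *monotone* iff $u(R)>u(R')$ whenever $R\trianglerighteq R'$ and $R\ne R'$. A strategy is *ex-post optimal* for $u$ iff, for every $W$, its outcome maximises $u$ among the $W$-reachable rankings.

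**Theorem 1.** There exists a monotone utility function that admits an ex-post optimal strategy iff $n\le4$.

With five or more alternatives, then, every chair with a monotone utility function strictly values information under every full-support prior. We prove the 'if' part in appendix A.

*Proof of the 'only if' part.* Let $n\ge5$, and suppose that $\sigma$ is ex-post optimal for a monotone $u$. Then $\sigma$ is regret-free, hence efficient. Consider

$$\pi=1\,4\,2\,3\,5\cdots n\qquad\text{and}\qquad\pi'=2\,3\,1\,4\,5\cdots n .$$

Efficiency forbids cutting a link that is right. So $\pi$ can be cut only between $4$ and $2$. It must be cut there, because $3\,W_\pi\,4$. Likewise $\pi'$ can be cut only between $3$ and $1$, and it must be, because $1\,W_{\pi'}\,2$. By Lemma 1, the outcomes under $W_\pi$ and $W_{\pi'}$ are respectively

$$R=2\,3\,5\cdots n\,1\,4\qquad\text{and}\qquad R'=1\,4\,5\cdots n\,2\,3 .$$

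The wrong pairs of $\pi$ are $\{2,4\}$ and $\{3,4\}$, and both are wrong in $R'$. The wrong pairs of $\pi'$ are $\{1,2\}$ and $\{1,3\}$, and both are wrong in $R$. Since $n\ge5$, we have $\pi\ne R'$ and $\pi'\ne R$. Optimality and monotonicity now give

$$u(R)\ge u(\pi)>u(R')\ge u(\pi')>u(R),$$

which is absurd. ∎

The proof shows what regret-freeness misses. The ranking that the chair forgoes in one state is incomparable with her outcome in that state, but better than her outcome in the *other* state. If the two states are equally likely, an informed chair therefore stochastically dominates every regret-free strategy.

## 5 The value of information

That example concerns regret-free strategies only, and it uses just two states. We now give priors under which every strategy does badly.

### 5.1 An unambiguous and nearly total loss

**Theorem 2.** Let $t\ge1$ be an integer, let $k=3t+6$, and suppose that $n\ge k^2$. There is a prior, supported on majority wills of three transitive voters, such that for every strategy $\sigma$ there is a policy $\varphi$ with the following properties.

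(a) $\varphi(W)$ stochastically dominates $R^\sigma(W)$.

(b) With probability at least $1-n(2/3)^t$, every alternative $x$ is within $k^2$ places of position $x$ in $\varphi(W)$, and within $3k^2$ places of position $n+1-x$ in $R^\sigma(W)$.

The same holds for random strategies, with the policy depending on the strategy drawn.

For large $n$, the choice $t=\lceil5\ln n\rceil$ gives probability at least $1-1/n$ and distances $O(\log^2n)$.

The proof is in appendix B. To obtain (b) alone, it would suffice to shuffle the chair's preference within consecutive triples, since Lemma 2 then makes all runs short. But she would get some pairs right within those short runs, including pairs that the hidden path often gets wrong. For (a), we want two families of paths such that any pair that is wrong on a path of one family lies far apart on every path of the other. We obtain them by arranging the alternatives in square grids, and reading these either by rows or by columns.

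**Hiring.** On the event in (b), whichever candidates turn out to be available, the informed chair hires one who is within $2k^2$ places of the best of them in her preference. The uninformed chair hires one who is within $6k^2$ places of the worst.

### 5.2 Partial information

Let $A(R)$ be the number of right pairs in $R$, and let $N=\binom n2$. In hiring, $A(R)/N$ is the probability that the better candidate is hired when two uniformly random candidates are available. Write $A^*(W)$ for the maximum of $A$ over the $W$-reachable rankings.

Suppose that before the meeting, a loyal adviser who knows $W$ sends the chair a message of $b$ bits. In effect, they agree on a *menu* $\mathcal M$ of at most $2^b$ strategies, from which the adviser picks. The menu may be drawn at random, independently of $W$. The chair's *minimax regret* is

$$\rho_n(b)=\frac1N\,\inf\;\max_W\;\mathbf E\Bigl[A^*(W)-\max_{\sigma\in\mathcal M}A\bigl(R^\sigma(W)\bigr)\Bigr],$$

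where the infimum is over lotteries on menus. For $b=0$, such a lottery is just a random strategy.

**Theorem 3.**

(a) $1-\dfrac{22}{n-1}\le\rho_n(0)\le1-\dfrac2n$, and every regret-free strategy guarantees the upper bound.

(b) If $b_n/(n\log_2n)\to\alpha\in[0,1]$, then $\rho_n(b_n)\to1-\alpha^2$.

The lower bounds hold in expectation under known priors over committees of three transitive voters.

The proof is in appendix C. By (a), an uninformed chair cannot guarantee much more than regret-free strategies do, but they guarantee very little. By (b), the returns to information are increasing: half of the bits remove only a quarter of the regret, and $o(n\log n)$ bits remove a vanishing share. This recalls the non-concavity of Radner and Stiglitz (1984).

The square has a simple source. With $\alpha n\log_2n$ bits, the adviser can dictate a stretch of about $\alpha n$ alternatives of the best reachable ranking, and that stretch contains a share $\alpha^2$ of the pairs. Lemma 2 implies that no other use of the message does asymptotically better in the worst case.

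## 6 Finer partial orders

Theorem 1 rules out complete criteria, but leaves room for partial orders finer than alignment. Let $N_x(R)$ be the number of alternatives that are worse than $x$ and are ranked below it by $R$. CS use these numbers to describe the priorities of insertion sort.

**Proposition 1.** Let $R$ be the outcome of a regret-free strategy under $W$, and let $R'\ne R$ be $W$-reachable. Then $N_x(R')<N_x(R)$ for some $x$.

*Proof.* Since $R'\ne R$, some $y$ is immediately above some $x$ in $R'$ although $x\,R\,y$. Take the lowest such pair in $R'$. Reachability gives $y\,W\,x$, so efficiency forces $x\succ y$. From $x$ downwards, $R'$ lists alternatives in the order of $R$. Hence everything below $x$ in $R'$ is below $x$ in $R$, whereas $y$ is below $x$ only in $R$. ∎

Regret-freeness thus extends to the coordinatewise order on $(N_1,\dots,N_n)$. Up to convention, this is the *middle order* of Bouvel, Ferrari and Tenner (2025); see also Axelrod-Freed (2025). It lies between the weak order on permutations, which is alignment, and the Bruhat order (see Björner and Brenti, 2005).

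The Bruhat order is the natural criterion for party lists when all candidates are sure to be eligible. Call $R$ a *better list* than $R'$ iff, for all $j\le K\le n$, the $j$th best of the top $K$ alternatives of $R$ is weakly better than the $j$th best of the top $K$ of $R'$. A more aligned ranking is always a better list.

**Proposition 2.** If $n\ge5$, then for every strategy $\sigma$ there is a majority will $W$ under which some reachable ranking other than $R^\sigma(W)$ is a better list than $R^\sigma(W)$.

The proof is in appendix D. CS identify alignment with the party-list criterion by assuming some uncertainty about eligibility. Proposition 2 shows that their existence theorem fails for party lists without that uncertainty.

## 7 Concluding remarks

Theorems 2 and 3 remain true if the chair sees the individual ballots of the three voters in §3. These reveal only whether the pair offered is a link and, if so, the parity of its position. In the proof of Lemma 2, the ballots on a non-internal pair are still the same throughout $E$, while an internal vote has four possible records. Each factor therefore becomes $4^{|C_j|-1}/|C_j|!$, which is enough for Theorem 3(b). For a triple, the record of the first internal vote determines the whole order, so the factor remains $4/6$.

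Our priors are designed to be hard, and Theorems 2 and 3 have force only when there are many alternatives. They limit what can be guaranteed, and do not say that information is this valuable in a typical committee. We do not know whether the distances of order $\log^2n$ in Theorem 2 are the smallest possible.

## Appendices

### A Proof of the 'if' part of Theorem 1

A transitive majority will has only one reachable ranking, which settles $n=2$. We write $x\to y$ for $x\,W\,y$.

Consider a cycle on three alternatives $p\succ q\succ r$. If $p\to q\to r\to p$, an efficient strategy reaches $pqr$. If $p\to r\to q\to p$, the reachable rankings are $prq$, $qpr$ and $rqp$. An efficient strategy reaches one of the first two, each of which has one wrong pair. So for $n=3$, any efficient strategy is ex-post optimal for $u=A$.

Now let $n=4$. Let the *loss* $L(R)$ be the number of wrong pairs in $R$, with $\{2,3\}$ counted three times. Then $u=-L$ is monotone.

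The chair uses the following merge sort. She offers $\{1,2\}$ and $\{3,4\}$, with results $a\to a'$ and $b\to b'$ respectively. She then offers $\{a',b\}$. If $a'$ wins, the ranking is complete. Otherwise she offers $\{a,b\}$ and $\{a',b'\}$, and finally $\{a,b'\}$ if it is still unranked. No pair becomes wrong without a vote, so this strategy is efficient.

*Case 1: $W$ is not strongly connected.* If $W$ is not transitive, it consists of a three-cycle and an alternative that beats, or loses to, all three. That alternative has the same position in every reachable ranking. By the analysis of cycles above, the outcome minimises $L$ unless its one wrong pair within the cycle is $\{2,3\}$. This would require the cycle $1\to3\to2\to1$ to be ranked $132$, or the cycle $2\to4\to3\to2$ to be ranked $324$. Both are impossible, since $\{1,2\}$ and $\{3,4\}$ are voted on.

*Case 2: $W$ is strongly connected.* Then $W$ has a Hamiltonian cycle (Camion's theorem; see Moon, 1968). The cycle and the first two votes determine the outcome as follows.

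| Cycle | $1\to2,\ 3\to4$ | $1\to2,\ 4\to3$ | $2\to1,\ 3\to4$ | $2\to1,\ 4\to3$ |
|---|---|---|---|---|
| $1\to2\to3\to4\to1$ | 1234 | – | – | – |
| $1\to2\to4\to3\to1$ | – | 1243 | – | – |
| $1\to3\to4\to2\to1$ | – | – | 2134 | – |
| $1\to4\to3\to2\to1$ | – | – | – | 2143 |
| $1\to3\to2\to4\to1$ | 1324 | 1243 | 2134 | 2413 |
| $1\to4\to2\to3\to1$ | 1234 | 1423 | 2314 | 2143 |

The rankings with $L\le1$ are $1234$, $1243$ and $2134$. Whenever one of them is reachable, the strategy reaches it in three votes. So every outcome with $L\le2$ is optimal.

The only other outcomes in the table are $1324$ and $2413$. Both have $L=3$, and both occur in the row in which $4\to1$. The rankings with $L=2$ are $2143$, $1423$ and $2314$. Each has $1$ immediately above $4$, so none is reachable in that row. ∎

### B Proof of Theorem 2

**The prior.** Split the best $k^2\lfloor n/k^2\rfloor$ alternatives into *blocks* of $k^2$ alternatives that are consecutive in $\succ$. Fewer than $k^2$ alternatives are left over. Within each block, label the alternatives by the cells $(i,j)\in\{1,\dots,k\}^2$ in such a way that

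$$(i,j)\succ(i',j')\quad\text{implies}\quad i+j\le i'+j'.\tag{1}$$

A *row listing* takes the blocks from best to worst, followed by the left-over alternatives in the order $\succ$. Within a block, it takes the rows $i=1,\dots,k$ in turn. Within row $i$, it takes the triples

$$\{(i,3s-2),\,(i,3s-1),\,(i,3s)\},\qquad s=1,\dots,k/3,$$

in turn, each in an arbitrary order. These are listings in the sense of §3, with the left-over alternatives as singleton groups. *Column listings* are defined in the same way, with the two coordinates exchanged.

The two kinds of listing are equally numerous. No listing is of both kinds, because their first triples differ. Draw $\pi$ uniformly from all of them, and let $W=W_\pi$.

**Claim.** Let $\pi$ and $\pi'$ be listings of different kinds, and let $x\succ y$ be wrong in $\pi'$. Then $x$ precedes $y$ in $\pi$, and at least $t$ consecutive triples of $\pi$ lie strictly between them.

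*Proof.* By symmetry, let $\pi$ be a row listing and $\pi'$ a column listing. Since the pair is wrong in $\pi'$, it lies within a block, say $x=(i,j)$ and $y=(i',j')$, and we have $j'\le j$. By (1), $i'-i\ge j-j'\ge0$. The cells are distinct, so $i'>i$.

If $i'\ge i+2$, then all $k/3=t+2$ triples of row $i+1$ lie between $x$ and $y$. If $i'=i+1$, then $j'\ge j-1$, and the number of triples strictly between them is

$$\Bigl(\frac k3-\Bigl\lceil\frac j3\Bigr\rceil\Bigr)+\Bigl(\Bigl\lceil\frac{j'}3\Bigr\rceil-1\Bigr)\ge\frac k3-2=t.\qquad\square$$

**The policy.** Fix a strategy $\sigma$. Call a listing *typical* iff no $t$ consecutive triples of it are all carried. By Lemma 2 and a union bound, at most a fraction $(n/3)(2/3)^t$ of the listings of each kind are atypical.

Let $\pi$ be typical, and let $\pi'$ be any listing of the other kind. If $x\succ y$ is wrong in $\pi'$, then by the claim $x$ precedes $y$ in $\pi$, and the two cannot lie in the same run. By Lemma 1, the pair is wrong in $R^\sigma(W_\pi)$. Therefore

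$$\pi'\trianglerighteq R^\sigma(W_\pi).\tag{2}$$

Match the row listings with the column listings by any bijection. Call a listing *good* iff both it and its partner are typical. The random listing is good with probability at least $1-n(2/3)^t$. Define

$$\varphi(W_\pi)=\begin{cases}\pi&\text{if }\pi\text{ is good,}\\ R^\sigma(W_\pi)&\text{otherwise,}\end{cases}$$

and let $\varphi=R^\sigma$ off the support of the prior. This is a policy, since $W_\pi$ determines $\pi$ and $\pi$ is $W_\pi$-reachable.

**Proof of (a).** Let $\tilde\pi$ be the partner of $\pi$ if $\pi$ is good, and $\pi$ itself otherwise. The map $\pi\mapsto\tilde\pi$ is an involution, so $\tilde\pi$ has the same distribution as $\pi$. We always have $\varphi(W_{\tilde\pi})\trianglerighteq R^\sigma(W_\pi)$: this is (2) if $\pi$ is good, and an equality otherwise. That is the required coupling.

**Proof of (b).** Let $\pi$ be good, so that $\varphi(W_\pi)=\pi$. Since $\pi$ permutes alternatives only within blocks, the position $p$ of an alternative $x$ in $\pi$ satisfies $|p-x|<k^2$.

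A run that met $t+2$ triples would carry the middle $t$ of them. So each run has at most $3(t+1)+k^2<2k^2$ members, counting any left-over alternatives. Suppose that the run of $x$ occupies positions $a,\dots,b$ of $\pi$. By Lemma 1, $x$ has position $(n-b)+(p-a+1)$ in the outcome. This differs from $n+1-p$ by $|2p-a-b|\le b-a<2k^2$, and hence from $n+1-x$ by less than $3k^2$.

The prior does not depend on $\sigma$. For a random strategy, we may therefore apply the argument to each realisation and average. ∎

### C Proof of Theorem 3

#### C.1 Upper bounds

Fix $W$, and let $R^*$ be a $W$-reachable ranking with $A(R^*)=A^*(W)$.

For (a), let $R$ be the outcome of a regret-free strategy. Each of the $n-1$ pairs of neighbours in $R^*$ is ordered as in $W$. If such a pair is right in $R^*$, then it is right in $R$ by efficiency. So at most $N-(n-1)$ pairs are right in $R^*$ and wrong in $R$. Dividing by $N$ gives the bound $1-2/n$.

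For (b), let $\ell=\min\{n,\lfloor b_n/\log_2n\rfloor\}$. The adviser names the top $\ell$ alternatives of $R^*$ in order, which requires at most $n^\ell\le2^{b_n}$ messages. The chair offers the consecutive pairs of this list, and then continues arbitrarily. Her outcome agrees with $R^*$ on at least $\binom\ell2$ pairs, so

$$\rho_n(b_n)\le1-\binom\ell2\Big/N\;\longrightarrow\;1-\alpha^2.$$

#### C.2 Lower bounds

Given $m$, split the alternatives, in the order $\succ$, into $g=\lfloor n/m\rfloor$ *full* groups of size $m$, followed by at most one smaller group. Let $\pi$ be a uniformly random listing, and let $W=W_\pi$. It suffices to bound the expected regret of every deterministic menu under this prior. The same bound then holds for lotteries over menus, and the maximum over $W$ is at least the average.

At most $n(m-1)/2$ pairs lie within groups, and all other pairs are right in $\pi$. Hence

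$$A^*(W_\pi)\ge N-n(m-1)/2.\tag{3}$$

By Lemma 1, a pair from different groups is right in an outcome only if it lies within one run. In that case, every group strictly between its members is full and carried.

*Part (a).* Take $m=3$. At most $n$ pairs lie within groups. By Lemma 2, a pair from different groups with $s$ groups strictly between them is right with probability at most $(2/3)^s$. For each alternative and each $s\ge0$, at most three worse alternatives form such a pair with it. So every strategy satisfies

$$\mathbf E\,A\bigl(R^\sigma(W_\pi)\bigr)\le n+3n\sum_{s\ge0}(2/3)^s=10n .$$

With (3), this gives $\rho_n(0)\ge1-11n/N=1-22/(n-1)$.

*Part (b).* For large $n$, take

$$m=\Bigl\lceil\frac n{\log_2n}\Bigr\rceil,\qquad h=\log_2\frac{m!}{2^{m-1}},\qquad r=\Bigl\lceil\frac{b_n+g}h\Bigr\rceil+1 .$$

By Stirling's formula, $h=(1+o(1))\,m\log_2n$. Since $g\le\log_2n$ and $m=o(n)$, it follows that $rm=(\alpha+o(1))n$.

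Fix a menu of at most $2^{b_n}$ strategies. By Lemma 2 and a union bound, the probability that some strategy on the menu carries $r$ or more full groups is at most

$$2^{b_n}\cdot2^g\cdot2^{-rh}\le2^{-h}.$$

Suppose that this event does not occur, and consider any strategy on the menu. Let $Z$ be the union of the full groups that it carries, so that $|Z|\le rm$. A run has at most $2m$ members outside $Z$, because these must belong to the first or last group that the run meets. Every right pair is therefore of one of three types:

- it lies within a group (at most $nm$ pairs);
- it lies within a run and has a member outside $Z$ (at most $2nm$ pairs);
- it lies within $Z$ (at most $(rm)^2/2$ pairs).

Consequently,

$$\mathbf E\max_{\sigma\in\mathcal M}A\bigl(R^\sigma(W_\pi)\bigr)\le\frac{(rm)^2}2+3nm+2^{-h}N=(\alpha^2+o(1))N,$$

uniformly over menus. By (3), $A^*(W_\pi)\ge(1-o(1))N$. Hence $\liminf\rho_n(b_n)\ge1-\alpha^2$. ∎

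### D Proof of Proposition 2

A more aligned ranking is a better list, so we may assume that $\sigma$ is regret-free, hence efficient. Consider the rankings

$$\begin{aligned}T_2&=2\,4\,5\,1\,3\;6\cdots n,&\qquad S_2&=1\,3\,2\,4\,5\;6\cdots n,\\ T_3&=3\,5\,1\,2\,4\;6\cdots n,&S_3&=1\,2\,4\,3\,5\;6\cdots n,\end{aligned}$$

where the tails are empty if $n=5$. For $x\in\{2,3\}$, let $W^x$ agree with $T_x$, except that $x+1$ beats $x$. Then $S_x$ is $W^x$-reachable.

Moreover, $S_x$ is a better list than $T_x$. For $K\ne x$, its top $K$ alternatives are $\{1,\dots,K\}$. For $K=x$, we compare $\{1,3\}$ with $\{2,4\}$, or $\{1,2,4\}$ with $\{1,3,5\}$. It therefore suffices to show that $R^\sigma(W^x)=T_x$ for some $x$.

Any $W^x$-reachable ranking other than $T_x$ has $x+1$ immediately above $x$. Efficiency puts $1,\dots,x-1$ in order above $x+1$, and puts $x+2,\dots,n$ in order below $x$. So the outcome under $W^x$ is $T_x$ or $S_x$.

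Suppose that it is $S_x$ for both values of $x$. The two majority wills agree with $\succ$ on every pair not contained in $\{1,\dots,5\}$. The first pair that $\sigma$ offers within $\{1,\dots,5\}$ is thus the same under both, and $W^x$ must agree with $S_x$ on it. Within $\{1,\dots,5\}$, they agree on the following pairs:

$$x=2:\ \ 13,\ 23,\ 24,\ 25,\ 45;\qquad\qquad x=3:\ \ 12,\ 14,\ 24,\ 34,\ 35.$$

The pair must be $\{2,4\}$. But then $\sigma$ also offers $\{2,4\}$ under the majority will that agrees with $\succ$ except that $4$ beats $2$. There it ranks $4$ above $2$, although $\succ$ itself is reachable. This contradicts regret-freeness. ∎
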